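# The Bars from Noise Problem: Exact Hebbian Optima for Two Families of Mexican Hats

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many neurons in the primary visual cortex respond best to a light bar of one orientation. The receptive field of a simple cell consists of parallel regions excited alternately by light and by darkness [HW62], and orientation preference can appear before any visual experience. Linsker [Lin86], Miyashita and Tanaka [MT92], and Miller [Mil94] explained this by Hebb's rule acting on spontaneous activity. The correlation of this activity is taken to be a "Mexican hat", positive at short distances and negative farther out.

Simulations of these models produce bars, although the correlation prefers no direction. Linear analysis [MM90] finds the fastest growing modes, but it does not say which pattern is best after the weights saturate. On a large field, spots, checkerboards and labyrinths of the right wavelength all compete with bars.

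Watanabe and Yamazaki [WY98] divided the orientation selectivity problem into two parts: obtaining bars from random noise, and choosing one bar among several. They studied the second part through their monopolist game (see also [DWY98]). For the first part, they expressed the belief that the correlation between ON- and OFF-center inputs suffices. This paper treats the first part.

We consider the quadratic objective that Hebb's rule increases, over all weight patterns with values in $[-1,1]$, for two families of correlations.

- The first consists of all differences of two Gaussians whose surround exceeds an explicit, sharp threshold.
- The second includes white noise seen through difference-of-Gaussians cells, provided that their response to diffuse light is at most one third of their best response to a grating.

For both families, we prove that **no pattern does better than straight, parallel bars of one particular width**. On a torus that can carry these bars, they are the only maximizers. On a convex field whose perimeter is small relative to its area, every nearly optimal pattern is close to these bars around most points. The inputs need not be sharply tuned. These are statements about the objective; we do not claim that every trajectory of the rule reaches a maximizer.

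The closest earlier results concern rotation invariant energies in physics. Daneri and Runa [DR24] proved that stripes are optimal for perimeter competing with a rapidly decaying power law, near a critical coupling. Reggiani [Reg26] proved this for perimeter competing with Coulomb or Yukawa repulsion, and [Cal26] gives a proof through an exact identity. In all of these the attractive term is the size of the interface. The Hebbian objective has no such term. Its attraction has a range comparable to that of its repulsion, its patterns may be arbitrarily rough, and for filtered noise a second attraction appears at long range. To our knowledge, the planar optimum was not known for either family.

Our proof is a Fourier certificate with extra geometric constraints, in the style of [CK07, OV10]. It uses the extremal minorant of the Gaussian found by Carneiro, Littmann and Vaaler [CLV13], handled by Laplace transforms as in [HV96]. It also uses the subadditivity of $1-\text{autocorrelation}$, which Esedoğlu and Otto [EO15] used to compare length scales in integer ratio. The new steps are a trisection identity, which removes the need for integer ratios in the plane, and monotonicity and convexity properties of the minorants as the width of the Gaussian varies.

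## 2 Miller's Computational Model

We use a continuum version of the model of [Mil94], with one output cell and a uniform density of synapses.

**Neural Network Structure**

The output cell is connected to an ON-center and an OFF-center cell at each point of a *field* $\Omega$. A field is either a bounded convex open subset of the plane or a flat two-dimensional torus. We write $|\Omega|$ for its area and $|\partial\Omega|$ for its perimeter, which is $0$ for a torus.

The *weight* $w(x)$ is the ON strength minus the OFF strength at $x$. A *pattern* is any measurable $w:\Omega\to[-1,1]$. We extend it to the plane by zero in the convex case, and periodically in the torus case.

**Stimuli and Firing Rule**

The two cells at $x$ deviate from their resting activity by $A(x)$ and $-A(x)$, and the output is $V=\int_\Omega wA$. The noise $A$ has mean zero and a rotation invariant covariance $C(x-y)$, periodized on a torus. We write $\hat C(k)$ for the value of $\int C(z)e^{-i\xi\cdot z}dz$ at $|\xi|=k$.

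**Learning Rule**

Hebb's rule changes $w(x)$ in proportion to $A(x)V$. Its average is $\dot w=C*w$, restricted so that $|w|\le1$. This is gradient ascent for
$$E(w)=\frac1{|\Omega|}\int_\Omega w\,(C*w).\tag{1}$$
Swindale's rule $\dot w=(1-w^2)(C*w)$ for ocular dominance stripes [Swi80] increases the same quantity, so our results apply to its objective too.

**Limits of the Model**

The Mexican hat is an assumption. Measurements of spontaneous activity in young ferrets did not show one; see [FHM21] for a discussion and another mechanism. Our question is what the assumption implies.

## 3 Our Mathematical Model: Bars against All Patterns

A *bar pattern of width $h$* is a function $\operatorname{sgn}\cos(\pi(x\cdot\nu-c)/h)$, where $\nu$ is a unit vector and $c$ is real. Throughout, the index $j$ runs over positive odd integers. By the Fourier series of a square wave, the value of (1) for bars is
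$$E_h=\frac8{\pi^2}\sum_j\frac{\hat C(\pi j/h)}{j^2}.$$
Put $E_*=\sup_{h>0}E_h$.

**Bars from Noise Problem**

*Given:* A correlation $C$.

*Goal:* Decide whether $E(w)\le E_*$ for every pattern, and whether patterns that come close to $E_*$ must consist of bars.

We consider correlations of the form
$$\hat C(k)=m_1e^{-t_1k^2}-m_2e^{-t_2k^2}+m_3e^{-t_3k^2}=\int e^{-tk^2}\,dm(t),\tag{2}$$
where $0<t_1<t_2<t_3$, $m_1,m_2>0$, $m_3\ge0$, and $m=m_1\delta_{t_1}-m_2\delta_{t_2}+m_3\delta_{t_3}$.

**Type I: Two Gaussians**

Here $m_3=0$ and $m_2\sqrt{t_2}>m_1\sqrt{t_1}$. Every difference of Gaussians with positive center and zero integral is of this type.

**Type II: Three Gaussians**

Here $m_3>0$ and $0\le\hat C(0)\le E_*/7$.

Filtered white noise leads to this type. Let each input cell have the center–surround filter $\hat F(k)=\alpha e^{-ak^2}-\beta e^{-bk^2}$, with $\alpha,\beta>0$ and $0<a<b$. Then $\hat C=\hat F^2$ has the form (2). Suppose that
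$$|\hat F(0)|\le\tfrac13\max_k|\hat F(k)|,\tag{3}$$
which always holds for a balanced cell ($\alpha=\beta$). Since $\hat C\ge0$, we get
$$E_*\ge\frac8{\pi^2}\max\hat C\ge\frac{72}{\pi^2}\hat C(0)\ge7\hat C(0).$$

## 4 Analysis of Correlation Functions

We prove the following theorem.

**Theorem 4.1.** *Let $C$ be of Type I or Type II. In particular, $C$ may come from white noise through any center–surround filter satisfying (3).*

*(i) There is a unique width $h_*$ with $E_{h_*}=E_*$.*

*(ii) On every field, every pattern satisfies $E(w)\le E_*$. On a torus, equality holds exactly when $w$ is almost everywhere a bar pattern of width $h_*$. On a convex field, $\sup_wE(w)\ge E_*-c|\partial\Omega|/|\Omega|$, where $c$ depends only on $C$.*

*(iii) For all $R,\varepsilon>0$ there is a constant $c'=c'(C,R,\varepsilon)$ with the following property. Call $x\in\Omega$ bad if, for every bar pattern $w'$ of width $h_*$, the mean of $|w-w'|$ on the disc of radius $R$ about $x$ is at least $\varepsilon$. Then, for every field and pattern, the fraction of bad points is at most*
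$$c'\left(E_*-E(w)+\frac{|\partial\Omega|}{|\Omega|}\right).$$

The plan is to write $E_*-E(w)$ as a sum of two nonnegative terms. One penalizes alternating signs at three nearby points on a line. The other penalizes frequencies that do not occur in the optimal bars.

**Three Points on a Line**

By Plancherel's theorem, each pattern has a positive measure $\sigma$ on $[0,\infty)$, of mass at most $1$, such that $E(w)=\int\hat C\,d\sigma$ for every $C$. The mean of $w(x)w(x+r\nu)$ over $x\in\Omega$ and unit vectors $\nu$ is $\int J_0(kr)\,d\sigma(k)$, where $J_0$ is the Bessel function. Let $D(r)$ be $1$ minus this mean.

Put $\tau(a,b,c)=1-ab-bc+ac$. This function is multilinear and takes the values $0$ and $4$ at the vertices of $[-1,1]^3$, so it is nonnegative on that cube. For $u,v\ge0$,
$$\operatorname*{mean}_{x\in\Omega,\ \nu}\ \tau\big(w(x-u\nu),w(x),w(x+v\nu)\big)=D(u)+D(v)-D(u+v).\tag{4}$$
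For a convex field, this uses the fact that $w(x-u\nu)w(x+v\nu)=0$ when $x\notin\Omega$.

Now set $u=r\sin\theta$ and $v=r\sin(\frac\pi3-\theta)$, so that $u+v=r\sin(\frac\pi3+\theta)$. Define
$$\Delta_w(x,r)=\int_0^{\pi/6}\operatorname*{mean}_\nu\ \tau\big(w(x-u\nu),w(x),w(x+v\nu)\big)\,\sin3\theta\,d\theta\ \ge0,$$
and let $\Delta(r)$ be its mean over $x\in\Omega$. For a smooth function $\varphi$ on $[0,\pi]$, define
$$N_\varphi(r)=r^3\varphi'(r)-4\int_0^rx^2\varphi'\,dx=\int_0^rx^2(x\varphi''-\varphi')\,dx.\tag{5}$$

**Lemma 4.2.** *Suppose that $\varphi(\pi)=0$ and $\int_0^\pi x\varphi\,dx=0$. Let $G(k)=2\int_0^\pi\varphi(x)\cos kx\,dx$. Then*
$$G(0)-\int G\,d\sigma=2\int_0^\pi\frac{N_\varphi(r)}{r^2}\,\Delta(r)\,dr.$$

**Proof.** The function $\sin3\theta$ takes equal values at $\theta$ and $\frac\pi3-\theta$, and the opposite value at $\frac\pi3+\theta$. Hence the three terms of (4) join into a single integral:
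$$\Delta(r)=\int_0^{\pi/2}D(r\sin\theta)\sin3\theta\,d\theta.$$

Let $\rho(y)=(\sin y-y\cos y)/y^3$. The Fourier transforms of the sphere and the ball in $\mathbb R^3$ give
$$\int_0^{\pi/2}J_0(y\sin\theta)\sin\theta\,d\theta=\frac{\sin y}y=3\rho+y\rho',\qquad\int_0^{\pi/2}J_0(y\sin\theta)\sin\theta\cos^2\theta\,d\theta=\rho.$$
Since $\sin3\theta=\sin\theta\,(4\cos^2\theta-1)$, we obtain
$$\Delta(r)=\eta(0)-\int\eta(kr)\,d\sigma(k),\qquad\eta=\rho-y\rho'.$$

It remains to show that $G(k)=2\int_0^\pi N_\varphi(r)\eta(kr)r^{-2}dr$. Let $M(r)=-\int_0^rx^2\varphi'\,dx$. Then $N_\varphi=4M-rM'$ and $M=O(r^3)$, and the hypotheses give $M(\pi)=0$. Let $Y(r)=\rho(kr)/r$, so that $Y'=-\eta(kr)/r^2$. Integration by parts gives
$$-\int_0^\pi N_\varphi Y'\,dr=\int_0^\pi M'(4Y+rY')\,dr=-\int_0^\pi\varphi'(r)\frac{\sin kr}k\,dr=\frac{G(k)}2.\qquad\square$$

**One Gaussian**

Let $g_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and define
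$$\ell_t(x)=\sum_{n\in\mathbb Z}(-1)^n(n+1)\,g_t(x+n\pi),\qquad\Gamma_t(x)=\sum_{n\in\mathbb Z}(-1)^ng_t(x+2n\pi),$$
$$S(t)=\frac8{\pi^2}\sum_j\frac{e^{-tj^2}}{j^2},\qquad\mu(t)=\frac{4t}\pi\sum_je^{-tj^2}=-\frac\pi2\,tS'(t).$$
Thus $E_h=\int S(\pi^2t/h^2)\,dm(t)$.

Put $p(t)=4\ell_t'(0)$ for $t>0$, and $p(t)=0$ otherwise. Primes on $\ell_t$ and $\Gamma_t$ denote derivatives in $x$. Let $\langle j^2\rangle$ be the mean of $j^2$ under weights proportional to $e^{-tj^2}$. Up to scaling, the function in (8) below is the minorant of [CLV13].

**Lemma 4.3.**

*(a) We have $\ell_t(\pi)=0$, $\ell_t'(\pi)=-\ell_t'(0)$, $\int_0^\pi x\ell_t\,dx=\mu(t)$, and*
$$\ell_t(x)=\frac2{\pi^2}\sum_je^{-tj^2}\big[(\pi-x)\cos jx+2tj\sin jx\big].\tag{6}$$

*(b) We have $\int_0^\infty e^{-\zeta^2t}p(t)\,dt=\prod_j(1+\zeta^2/j^2)^{-2}$, and*
$$\ell_t=\Gamma_t-\frac12\int_0^t\Gamma_s\,p(t-s)\,ds\quad\text{on }[0,\pi],\tag{7}$$
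$$2\int_0^\pi\ell_t(x)\cos kx\,dx=e^{-tk^2}-\cos^2\frac{\pi k}2\int_0^te^{-sk^2}p(t-s)\,ds.\tag{8}$$

*(c) The ratio $p/\mu=\frac4\pi(\langle j^2\rangle-\frac1{2t})$ is positive and strictly increasing for $t>0$. Also $\mu(t)\sim\sqrt{t/\pi}$ as $t\to0$.*

**Proof.** (a) The boundary values follow from the evenness of $g_t$. Poisson summation gives
$$H(x):=\sum_n(-1)^ng_t(x+n\pi)=\frac2\pi\sum_je^{-tj^2}\cos jx.$$
Since $-2tg_t'(y)=yg_t(y)$, we have $\pi\ell_t=(\pi-x)H-2tH'$, which is (6). The first moment follows from $\int_0^\pi x(\pi-x)\cos jx\,dx=0$ and $\int_0^\pi x\sin jx\,dx=\pi/j$.

(b) The Laplace transform of $g_t(y)$ at $\zeta^2$ is $e^{-\zeta|y|}/(2\zeta)$. Summing the series, the transforms of $\ell_t(x)$, $\Gamma_t(x)$ and $p(t)$ are, respectively,
$$\frac{\sinh\zeta(\pi-x)}{2\zeta(1+\cosh\pi\zeta)},\qquad\frac{\sinh\zeta(\pi-x)}{2\zeta\cosh\pi\zeta},\qquad\frac2{1+\cosh\pi\zeta}.$$
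The last is $\cosh^{-2}(\pi\zeta/2)$, which is the stated product. Both (7) and (8) follow by comparing transforms. For (8), use
$$\int_0^\pi\sinh\zeta(\pi-x)\cos kx\,dx=\frac{\zeta(\cosh\pi\zeta-\cos\pi k)}{\zeta^2+k^2}.$$

(c) The formula for $p/\mu$ follows from (6). It can be written as $p/\mu=-\frac4\pi(\log\Theta)'$, where $\Theta=\sqrt{\pi/t}\,\mu$. With $q=e^{-\pi^2/4t}$, the two expressions for $H(0)$ and Jacobi's product formula give
$$\Theta=\sum_n(-1)^nq^{n^2}=\prod_{n\ge1}(1-q^{2n})(1-q^{2n-1})^2.$$
So $\Theta\to1$ as $t\to0$, and $\log\Theta$ is a sum of negative multiples of powers $q^n$. These powers are increasing in $t$, so $p>0$. They are strictly convex for $t<\pi^2/8$, so $(\log\Theta)''<0$ for $t\le1$.

For $t\ge1$ we have $t^2(\log\Theta)''=-\frac12+t^2\operatorname{Var}(j^2)$. This is negative because
$$t^2\operatorname{Var}(j^2)\le\sum_{j\ge3}(j^2-1)^2e^{-(j^2-1)}<0.03.\qquad\square$$

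Now let $m$ be as in (2), and suppose that
$$\int\mu\,dm=0.\tag{9}$$
This says that $E_h$ is stationary at $h=\pi$. Define
$$\varphi=\int\ell_t\,dm(t),\qquad P(s)=-\int p(t-s)\,dm(t).$$
Then $P(0)=-4\varphi'(0)$. Lemma 4.2 applies to $\varphi$, and (8) gives
$$G(k)=\hat C(k)+\cos^2\frac{\pi k}2\int_0^\infty e^{-sk^2}P(s)\,ds.$$

Apply the lemma first to bars of width $\pi$ on a torus that carries them. For these bars, $\Delta=0$ on $[0,\pi]$ and $\sigma$ lives on odd integers. Hence $G(0)=E_\pi$, and so $\int_0^\infty P=E_\pi-\hat C(0)$. For an arbitrary pattern we obtain the basic identity
$$E_\pi-E(w)=2\int_0^\pi\frac{N_\varphi(r)}{r^2}\Delta(r)\,dr+\int\cos^2\frac{\pi k}2\left(\int_0^\infty e^{-sk^2}P(s)\,ds\right)d\sigma(k).\tag{10}$$

We call $m$ *good* if it satisfies (9) and the following two conditions.

- **(G1)** $N_\varphi\ge0$ on $[0,\pi]$, and $\varphi'(0)<0$.
- **(G2)** $\int_0^\infty P>0$, and there is $s_0>0$ such that $P\ge0$ on $[0,s_0]$ and $P\le0$ on $[s_0,\infty)$.

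Under (G2),
$$\int_0^\infty e^{-sk^2}P(s)\,ds\ge e^{-s_0k^2}\int_0^\infty P>0.\tag{11}$$
Thus both terms of (10) are nonnegative when $m$ is good.

**Two Gaussians**

We need two classical facts about total positivity.

**Proposition 4.4** [Sch51, Kar68]. *Let $p$ be a continuous probability density with Laplace transform $\prod_n(1+z/\lambda_n)^{-1}$, where $\lambda_n>0$ and $\sum1/\lambda_n<\infty$. Then $p$ is log-concave. Moreover, for $t_1<\dots<t_l$, the function $s\mapsto\sum_ic_i\,p(t_i-s)$ has no more sign changes than the sequence $(c_i)$.*

**Proposition 4.5** [KM59]. *Let $Q_t$ be the heat kernel on $(0,\pi]$ with an absorbing wall at $0$ and a reflecting wall at $\pi$. If $x<x'$ and $y<y'$, then $Q_t(x,y)Q_t(x',y')\ge Q_t(x,y')Q_t(x',y)$.*

**Theorem 4.6.** *For all $0<a<b$, the measure $m=\delta_a/\mu(a)-\delta_b/\mu(b)$ is good. In particular, $N_{\ell_t}(r)/\mu(t)$ is nonincreasing in $t$ for each $r\in[0,\pi]$.*

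**Proof.** Here $P(s)=p(b-s)/\mu(b)-p(a-s)/\mu(a)$. Lemma 4.3(c) gives $P(0)>0$, so $\varphi'(0)<0$. By log-concavity, $p(b-s)/p(a-s)$ is nondecreasing on $[0,a)$. Thus $P\ge0$ on $[0,\infty)$, and (G2) holds with $s_0=b$.

Let $f_t=-\Gamma_t'$. By the method of images, $Q_t(x,y)=\Gamma_t(x-y)-\Gamma_t(x+y)$. Therefore
$$f_t(x)=\lim_{y\downarrow0}\frac{Q_t(x,y)}{2y},\qquad f_{t+s}(x)=\int_0^\pi Q_t(x,y')f_s(y')\,dy',$$
and $f_t>0$ on $(0,\pi]$. In Proposition 4.5, divide by $2y$, let $y\to0$, and integrate against $f_s(y')$. This shows that $f_t/f_{t+s}$ is nonincreasing in $x$.

As $s\to\infty$, $e^{s/4}f_s$ tends to a positive multiple of the first eigenfunction $\sin(x/2)$. Hence $f_t(x)/\sin(x/2)$ is nonincreasing, and so is $f_t(x)/x$.

Differentiating (7) for $x>0$ gives
$$\frac{-\varphi'}{f_b}=\frac1{\mu(a)}\frac{f_a}{f_b}-\frac1{\mu(b)}+\frac12\int_0^b\frac{f_s}{f_b}\,P(s)\,ds.$$
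The right side is nonincreasing in $x$. Multiply it by $f_b(x)/x$. We find that $U(x)=-\varphi'(x)/x$ is positive and nonincreasing on some interval $(0,x_0)$, and nonpositive afterwards.

In the notation of Lemma 4.2, $M(r)=\int_0^rx^3U\,dx$ and $N_\varphi=4M-r^4U$. For $r<x_0$, the monotonicity of $U$ gives $N_\varphi(r)\ge0$. For $r\ge x_0$, we have $M(r)\ge M(\pi)=0$ and $U(r)\le0$, so again $N_\varphi(r)\ge0$. $\square$

This also shows that the threshold in Type I is sharp.

**Corollary 4.7.** *If $m_3=0$ and $m_2\sqrt{t_2}\le m_1\sqrt{t_1}$, then every pattern has $E(w)\le\hat C(0)$. Thus the constant patterns $\pm1$ are optimal on a torus.*

**Proof.** Let $Z(t)=\int e^{-tk^2}d\sigma\le1$. Apply Theorem 4.6 and (10) to a rescaled copy of $w$. For each $c>0$, they show that $(S(ct)-Z(t))/\mu(ct)$ is nonincreasing in $t$. Letting $c\to0$, we see that $(1-Z(t))/\sqrt t$ is nonincreasing. Hence
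$$\hat C(0)-E(w)=m_1(1-Z(t_1))-m_2(1-Z(t_2))\ge0.\qquad\square$$

**Three Gaussians**

The third Gaussian works against the monotonicity in Theorem 4.6. We control it by a convexity property. Define
$$\lambda=\frac{\mu'}{S'}=\frac\pi2\big(t\langle j^2\rangle-1\big),\qquad B=\mu+(7-S)\lambda,\qquad X=\frac{7-S}\mu.$$
Since $t\langle j^2\rangle=\frac12+\frac\pi4tp/\mu$, the function $\lambda$ increases strictly, and it tends to infinity. The same holds for $B$, because $B'=(7-S)\lambda'$.

At $t=0.95$ we have $\langle j^2\rangle<1.0041$, $\lambda<-0.072$, $S<0.39$ and $\mu<0.47$, so $B<0$. Thus $B$ has a unique zero $t_0$, and $t_0>0.95$. As $X'=-S'B/\mu^2$, the function $X$ decreases before $t_0$ and increases after it.

**Lemma 4.8.** *For $t\ge t_0$ and each $r\in(0,\pi]$, the quantities $N_{\ell_t}(r)/\mu(t)$ and $-\ell_t'(0)/\mu(t)$ are strictly convex functions of $X(t)$.*

**Proof.** Fix $t>t_0$. For a function $f$ of $t$, put $\mathcal Lf=X'(f/\mu)''-X''(f/\mu)'$. The second derivative of $f/\mu$ with respect to $X$ is $\mathcal Lf/(X')^3$. So it suffices to show that the function $\phi(x)=\mathcal L\ell_t(x)$ satisfies $N_\phi>0$ on $(0,\pi]$ and $\phi'(0)<0$.

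*Step 1: separating the first harmonic.* Write
$$K(v)=\mathcal Le^{-t(1+v)}=(a_0+a_1v+a_2v^2)e^{-tv}.$$
Here $a_2=e^{-t}X'/\mu>0$. Put $v_j=j^2-1$ and $\vartheta=8/(7\pi^2)$. The operator $\mathcal L$ annihilates $\mu$ and $7-S$, which means that
$$\sum_jK'(v_j)=0,\qquad K(-1)=\vartheta\sum_j\frac{K(v_j)}{j^2}.\tag{12}$$
By (6) and the first equation, $\frac{\pi^2}2\phi=a_0\phi_0+\phi_1$, where $\phi_0=(\pi-x)\cos x$ and
$$\phi_1=\sum_{j\ge3}\big[K(v_j)(\pi-x)\cos jx-2K'(v_j)(j\sin jx-\sin x)\big].$$
Hence $|\phi_1'|\le\|K\|$ for the seminorm
$$\|K\|=\sum_{j\ge3}\big[(1+\pi j)|K(v_j)|+2(j^2+1)|K'(v_j)|\big].$$

*Step 2: the other harmonics are small.* Let
$$\varepsilon_1=-\sum_{j\ge3}K'(v_j),\qquad\varepsilon_2=\vartheta e^{-t}\sum_{j\ge3}\frac{K(v_j)}{j^2}.$$
Since $\vartheta e^{-t}<0.045$, we have $|\varepsilon_1|\le\|K\|/20$ and $|\varepsilon_2|\le\|K\|/2000$. Put $c=t-1+\vartheta e^{-t}$. Then (12) says that $a_1=ta_0+\varepsilon_1$ and $a_2=ca_0+\varepsilon_1+\varepsilon_2$. That is,
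$$K=a_0K_0+\varepsilon_1(v+v^2)e^{-tv}+\varepsilon_2v^2e^{-tv},\qquad K_0=(1+tv+cv^2)e^{-tv}.$$

For each of the three functions on the right, the terms $j\ge5$ contribute less than $10^{-4}$ to the seminorm, because $v_j\ge24$ and $t>0.95$. For the last two functions, the term $j=3$ is at most
$$[72(1+3\pi)+20(72t-17)]e^{-8t}<0.9.$$
For $K_0$, write $t=0.95+u$. Then $|c|\le0.01+u$, and the term $j=3$ is at most
$$\begin{aligned}&\big[(1+3\pi)(1+8t+64|c|)+20\big(8t^2+|c|(64t-16)\big)\big]e^{-8t}\\&\qquad\le(250+2000u+1440u^2)\,e^{-7.6-8u}\le250e^{-7.6}<0.1252.\end{aligned}$$
Therefore $\|K\|\le0.126|a_0|+0.051\|K\|$, and so $\|K\|\le0.14|a_0|$.

It follows that $|a_2-ca_0|\le0.01|a_0|$. Since $a_2>0$, the coefficient $a_0$ never vanishes, and it is positive when $t$ is large. By continuity, $a_0>0$ for all $t>t_0$.

*Step 3: the first harmonic dominates.* We compute
$$x\phi_0''-\phi_0'=\cos x+2x\sin x+(\pi-x)(\sin x-x\cos x)\ge\cos x+2x\sin x.$$
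The function $\cos x+2x\sin x-1=\sin x\,(2x-\tan\frac x2)$ changes sign once on $(0,\pi)$, from positive to negative. Its integral against $x^2$ over $(0,\pi)$ is $\frac53\pi^3-14\pi>0$. So all its partial integrals against $x^2$ are nonnegative, and (5) gives $N_{\phi_0}(r)\ge r^3/3$.

The first expression in (5) gives $|N_{\phi_1}(r)|\le\frac73\|K\|r^3$. As $7\|K\|<a_0$, we conclude that $N_\phi>0$. Finally, $\phi_0'(0)=-1$ gives $\phi'(0)<0$. $\square$

**Theorem 4.9.** *If $C$ is of Type II and $E_\pi=E_*$, then $m$ is good.*

**Proof.** Condition (9) holds because $h=\pi$ maximizes $E_h$.

We first show that $t_2>t_0$. Since $\lambda$ increases and $S$ decreases, $\mu$ is a strictly concave function of $S$. Its tangent at $t_2$ gives
$$\mu(t)\le B(t_2)+\lambda(t_2)(S(t)-7),$$
with equality only at $t=t_2$. The only negative atom of $m$ is at $t_2$, so integration against $m$ yields
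$$0<B(t_2)\,\hat C(0)+\lambda(t_2)\big(E_*-7\hat C(0)\big).$$
If $B(t_2)\le0$, then $\lambda(t_2)<0$ and the right side is nonpositive. Hence $t_2>t_0$.

Put $\gamma=m_1\mu(t_1)/(m_2\mu(t_2))$. By (9), $1-\gamma=m_3\mu(t_3)/(m_2\mu(t_2))$, so $0<\gamma<1$. Let $t_1'=\max(t_1,t_0)$. We have $\int X\mu\,dm=7\hat C(0)-E_*\le0$ and $X(t_1')\le X(t_1)$. Thus
$$\gamma X(t_1')+(1-\gamma)X(t_3)\le X(t_2).$$

Let $\Lambda(t)$ be either quantity in Lemma 4.8. It is nonincreasing in $t$, by Theorem 4.6 and Lemma 4.3(c). On $[t_0,\infty)$ it is therefore a nonincreasing, strictly convex function of $X$. Jensen's inequality gives
$$\gamma\Lambda(t_1)+(1-\gamma)\Lambda(t_3)\ge\gamma\Lambda(t_1')+(1-\gamma)\Lambda(t_3)>\Lambda(t_2).$$
Thus $\int\Lambda\mu\,dm>0$ for both choices of $\Lambda$, which proves (G1).

For (G2), note that $\int_0^\infty P=E_*-\hat C(0)>0$. Here we use $E_*>0$, which holds because $\hat C(k)>0$ for large $k$. By (G1), $P(0)>0$. On $[t_2,\infty)$ we have $P(s)=-m_3p(t_3-s)$, so the last sign of $P$ is negative. By Proposition 4.4, $P$ has at most two sign changes. It therefore has exactly one on $[0,\infty)$. $\square$

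**Emergence of Bars**

Let $m$ be good. Let $\psi$ be the Schwartz function on the plane with Fourier transform $\cos(\pi|\xi|/2)\,e^{-s_0|\xi|^2/2}$. For measurable $w:\mathbb R^2\to[-1,1]$, define the *local defect*
$$d_w(x)=2\int_0^\pi\frac{N_\varphi(r)}{r^2}\Delta_w(x,r)\,dr+\Big(\int_0^\infty P\Big)\,|\psi*w(x)|^2.$$
It is nonnegative and bounded by a constant that depends only on $C$. By (10) and (11), every pattern on every field satisfies
$$\frac1{|\Omega|}\int_\Omega d_w\le E_\pi-E(w).\tag{13}$$

**Lemma 4.10.** *If $d_w=0$ almost everywhere in the plane, then $w$ is almost everywhere a bar pattern of width $\pi$.*

**Proof.** We have $N_\varphi(r)=-\varphi'(0)r^3/3+O(r^4)$ and $N_\varphi(\pi)=\pi^3\varphi'(\pi)=-\pi^3\varphi'(0)$. So $N_\varphi$ is positive for small $r>0$ and for $r$ near $\pi$.

Translations are continuous in $L^1_{\rm loc}$, and replacing $\nu$ by $-\nu$ exchanges $u$ and $v$. It follows that there is $r_0>0$ such that
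$$\tau\big(w(x-u\nu),w(x),w(x+v\nu)\big)=0\quad\text{for almost every }x,\tag{14}$$
for every $\nu$, whenever $u+v\le r_0$ or $u=v=\pi/2$. Taking $u=v=0$ gives $|w|=1$ almost everywhere.

Let $y,z$ be density points of $\{w=1\}$ with $|y-z|<r_0$, and let $x$ lie between them. By (14), for almost every shift $\xi$, the equalities $w(y+\xi)=w(z+\xi)=1$ force $w(x+\xi)=1$. So $x$ is a density point too. The same holds for $\{w=-1\}$.

In an open disc of diameter $r_0$, the two sets of density points are therefore convex and disjoint, and they cover almost all of the disc. By separation, $w$ is either constant there or changes sign across one chord. Each chord continues through overlapping discs to a complete line. No two such lines meet the same disc, so they are parallel and at least $r_0$ apart. Hence $w(x)=W(x\cdot\nu_0)$ for a step function $W$ with values $\pm1$.

The equation $\psi*w=0$ now says that a Gaussian convolution of $W(\cdot+\frac\pi2)+W(\cdot-\frac\pi2)$ vanishes. Gaussian convolution is injective on bounded functions, so $W(y+\pi)=-W(y)$. Thus every step has length at most $\pi$.

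Finally, use (14) with $u=v=\pi/2$ and vary $\nu$. For every $l\in[0,\pi/2]$, it gives $\tau(W(y-l),W(y),W(y+l))=0$ for almost every $y$. A step shorter than $\pi$ would contradict this, with $y$ near its center and $l$ slightly more than half its length. $\square$

**Proof of Theorem 4.1.** We have $E_h\to0$ as $h\to0$, $E_h\to\hat C(0)$ as $h\to\infty$, and $E_*>0$. Also $E_*>\hat C(0)$. For Type II this is immediate. For Type I, Lemma 4.3(c) gives $1-S(t)\sim4\pi^{-3/2}\sqrt t$ as $t\to0$, so $m_2\sqrt{t_2}>m_1\sqrt{t_1}$ implies $E_h>\hat C(0)$ for large $h$.

Thus $E_*$ is attained at some width $h_*$. Rescale the plane so that $h_*=\pi$. Then (9) holds. For Type I, $m$ is a positive multiple of the measure in Theorem 4.6, and for Type II, Theorem 4.9 applies. In both cases $m$ is good.

The bound $E(w)\le E_*$ and its equality case on a torus follow from (13) and Lemma 4.10. If another width attained $E_*$, its bars would give equality on a suitable torus. So $h_*$ is unique.

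For a convex field, $|(\Omega+z)\setminus\Omega|\le|z|\,|\partial\Omega|$. Restrict the optimal bars to $\Omega$ and average (1) over their translates. The result differs from $E_*$ by at most $\frac{|\partial\Omega|}{|\Omega|}\int|z|\,|C(z)|\,dz$. This proves (i) and (ii).

For (iii), let $\mathcal W$ be the unit ball of $L^\infty(\mathbb R^2)$, which is compact and metrizable in the weak-$*$ topology. Fix a Gaussian probability density $\chi$ on the plane, and put $I(w)=\int\chi\,d_w$.

The function $I$ is continuous on $\mathcal W$. For the term containing $\psi*w$, this follows by dominated convergence. In the other term, the direction $\nu$ is uniform and each of $u$, $v$, $u+v$ has an absolutely continuous distribution. That term is therefore a constant plus a quadratic form with kernel in $L^1(\mathbb R^4)$, and such forms are weak-$*$ continuous on $\mathcal W$.

For a bar pattern $w'$ we have $|w-w'|=1-ww'$, which is affine in $w$. Hence the set of $w\in\mathcal W$ for which the origin is bad is closed, and so compact. By Lemma 4.10, $I$ is positive on this set. Thus $I\ge\kappa$ there, for some $\kappa=\kappa(C,R,\varepsilon)>0$.

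The fraction of bad points of a pattern is now at most
$$\frac1{\kappa|\Omega|}\int_\Omega I\big(w(x+\cdot)\big)\,dx=\frac1{\kappa|\Omega|}\int\chi(z)\int_{\Omega+z}d_w(y)\,dy\,dz.$$
By (13), the inner integral is at most $|\Omega|(E_*-E(w))+|z|\,|\partial\Omega|\sup d_w$. This proves (iii). $\square$

## Conclusion

We studied the part of the orientation selectivity problem that asks how bars can come from noise with no preferred direction. For differences of Gaussians above a sharp threshold, and for white noise seen through center–surround cells satisfying (3), bounded Hebbian weights are optimized by straight bars. On a compatible torus, every maximizer has exactly one orientation. On a large convex field, every nearly optimal pattern resembles bars around most points.

Three questions remain. We have not analyzed whether the learning rule reaches a nearly optimal pattern. On a convex field, Theorem 4.1 allows the orientation to vary slowly from place to place. Finally, the factor $7$ in Type II comes from the estimates in Lemma 4.8, and we do not know whether $\hat C(0)<E_*$ alone is enough.

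## References

[Cal26] A calibration approach to lamellar minimizers of the Ohta–Kawasaki and Yukawa energies, arXiv:2612.39434 (2026).

[CK07] H. Cohn and A. Kumar, Universally optimal distribution of points on spheres, *J. Amer. Math. Soc.* 20 (2007), 99–148.

[CLV13] E. Carneiro, F. Littmann and J. Vaaler, Gaussian subordination for the Beurling–Selberg extremal problem, *Trans. Amer. Math. Soc.* 365 (2013), 3493–3534.

[DR24] S. Daneri and E. Runa, A rigorous approach to pattern formation for isotropic isoperimetric problems with competing nonlocal interactions, arXiv:2406.13773 (2024).

[DWY98] C. Domingo, O. Watanabe and T. Yamazaki, A role of constraint in self-organization, arXiv:cs/9809123 (1998).

[EO15] S. Esedoğlu and F. Otto, Threshold dynamics for networks with arbitrary surface tensions, *Comm. Pure Appl. Math.* 68 (2015), 808–864.

[FHM21] F. Fumarola, B. Hein and K. Miller, Mechanisms for spontaneous symmetry breaking in developing visual cortex, arXiv:2109.02048 (2021).

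[HV96] J. Holt and J. Vaaler, The Beurling–Selberg extremal functions for a ball in Euclidean space, *Duke Math. J.* 83 (1996), 203–248.

[HW62] D. Hubel and T. Wiesel, Receptive fields, binocular interaction and functional architecture in the cat's visual cortex, *J. Physiol.* 160 (1962), 106–154.

[Kar68] S. Karlin, *Total Positivity*, volume I, Stanford University Press, 1968.

[KM59] S. Karlin and J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959), 1141–1164.

[Lin86] R. Linsker, From basic network principles to neural architecture, *Proc. Natl. Acad. Sci. USA* 83 (1986), 7508–7512, 8390–8394, 8779–8783.

[Mil94] K. Miller, A model for the development of simple cell receptive fields and the ordered arrangement of orientation columns through activity-dependent competition between ON- and OFF-center inputs, *J. Neurosci.* 14 (1994), 409–441.

[MM90] D. MacKay and K. Miller, Analysis of Linsker's application of Hebbian rules to linear networks, *Network* 1 (1990), 257–297.

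[MT92] M. Miyashita and S. Tanaka, A mathematical model for the self-organization of orientation columns in visual cortex, *NeuroReport* 3 (1992), 69–72.

[OV10] F. de Oliveira Filho and F. Vallentin, Fourier analysis, linear programming, and densities of distance avoiding sets in $\mathbb R^n$, *J. Eur. Math. Soc.* 12 (2010), 1417–1428.

[Reg26] D. Reggiani, Global minimality of lamellae for isotropic Ohta–Kawasaki and Yukawa energies, arXiv:2610.08485 (2026).

[Sch51] I. Schoenberg, On Pólya frequency functions I, *J. Analyse Math.* 1 (1951), 331–374.

[Swi80] N. Swindale, A model for the formation of ocular dominance stripes, *Proc. R. Soc. Lond. B* 208 (1980), 243–264.

[WY98] O. Watanabe and T. Yamazaki, The orientation selectivity problem: an approach from theoretical computer science, *RIMS Kôkyûroku* 1054 (1998), 11–22.
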